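\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Prob}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rset}{\mathcal{R}}
\newcommand{\Tobs}{\widetilde T}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bY}{\boldsymbol{\mathcal{Y}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\toP}{\overset{P}{\to}}

\title{\textbf{A short proof of asymptotic coverage for\\ dynamic survival prediction intervals}}
\author{Claude}
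\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction intervals for a right-censored event time can be updated during follow-up by fitting a survival model at a landmark time and calibrating it with a censoring-weighted bootstrap. Carvisiglia, Ranciati and Signorelli showed that the coverage of these intervals tends to the nominal level, even if the model is misspecified. Their proof proceeds through uniform estimation of a multivariate distribution function with generated covariates, followed by consistency of the bootstrap quantiles. We give a proof that needs neither step. It rests on two short lemmas, one for the censoring weights and one for the score of a single subject, and it uses no empirical process theory and no limit theorem for the Kaplan--Meier estimator. The theorem is obtained in full, under a subset of the original assumptions. The argument also allows discrete covariates and gives the limiting coverage for a fixed number of bootstrap replicates.
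\end{abstract}
\noindent\textbf{Keywords:}
conformal prediction; landmarking; right-censoring; bootstrap; asymptotic coverage; self-consistency.

\section{Introduction}

Patients and clinicians often want to know when an event will happen, and a prediction interval (PI) answers this question on the time scale itself. An interval read directly from a fitted survival curve is only as reliable as the model behind it. Conformal prediction reduces this dependence by calibrating the interval against the distribution of a conformity score \citep{vovk2005}. With censored outcomes, however, some of the scores are unobserved.

Several ways around this difficulty are now available. \citet{candes2023} treated Type I censoring. For general right-censoring and baseline covariates, \citet{qin2025} proposed to refit the working model on bootstrap data and to score failures drawn by inverse probability of censoring weighting (IPCW). \citet{wang2026} and \citet{mao2026} studied covariate histories and multistate outcomes, respectively, and obtained lower bounds on coverage by splitting the sample. \citet{crs2026}, henceforth CRS, extended the method of \citet{qin2025} to landmark prediction with longitudinal covariates, using Penalized Regression Calibration (PRC; \citealp{signorelli2021}) as the working model. In their procedure the same subjects serve for fitting, weighting and calibration. Their main theorem states that the coverage nevertheless converges to the nominal level.

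The only proof of this theorem that we know is the one in Section~3 of the supplement of CRS, which is built on seven auxiliary results. It first shows that the IPCW estimate of the joint cumulative distribution function (CDF) of the event time, the baseline covariates and the longitudinal summaries is uniformly consistent. This requires Glivenko--Cantelli classes, uniform consistency of the Kaplan--Meier estimator, and control of estimated summaries near the boundaries of orthants. The result is then transferred to the bootstrap scores and their quantiles, using P\'olya's theorem and the Dvoretzky--Kiefer--Wolfowitz inequality.

In this paper, we work from the start with the CDF of the score at one fixed point, which is a weighted average over the subjects at risk. Two observations suffice. First, the Kaplan--Meier weights can be replaced by the true ones, because their accumulated error is a running average of errors that are easy to bound. Second, the true weights are bounded, so the effect of refitting the model needs to be checked only for one subject chosen uniformly at random. What remains is an average of independent and identically distributed (iid) variables. Besides basic facts on convergence in distribution, we use only the law of large numbers and the inequalities of Markov, Chebyshev and Hoeffding.

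The method and the theorem are due to CRS, and several ingredients of our proof are classical. The identity behind the first observation is the self-consistency equation of \citet{efron1967}; see \citet{satten2001} and \citet{strawderman2023} for its relation to IPCW. Consistency of Kaplan--Meier estimators and integrals up to the end of the support is well known \citep{wang1987,stutewang1993,stute1993}, although we do not use these results. Bracketing an empirical quantile between two fixed points is a standard device, used for conformal scores by \citet[Theorem~5.6]{angelopoulos2024}. The analysis of a fixed number of bootstrap replicates through ranks is also standard \citep{hall1986,paul2026}.

Section~\ref{sec:methods} describes the procedure and states the theorem. Section~\ref{sec:validity} contains the assumptions and the complete proof, and Section~\ref{sec:conclusions} discusses its scope.

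\section{Methods}
\label{sec:methods}

\subsection{Problem setup and notation}

We fix a landmark time $\ell>0$ and omit it from the notation. Subject $i$ has event time $T_i$, censoring time $C_i$, baseline covariates $\bX_i\in\RR^p$, and longitudinal history $\bY_i$ up to time $\ell$. Write
$$
\Tobs_i=T_i\wedge C_i,
\qquad
\delta_i=\I\{T_i\le C_i\},
\qquad
R_i=\I\{\Tobs_i>\ell\}.
$$
The training data are $(\Tobs_i,\delta_i,\bX_i,\bY_i)$ for $i$ in the risk set $\Rset=\{i\le n:R_i=1\}$, whose size is $N$. Sums over $i$ always run over $\Rset$. We denote by $Q$ the law of $(T,C,\bX,\bY)$ given $R=1$. The aim is to predict $T_{n+1}$ for a new subject with $R_{n+1}=1$.

\subsection{Working model}

The working model has two stages. The first estimates a parameter $\widehat\theta$ and reduces a history $\bY$ to a summary $\Psi(\bY;\widehat\theta)\in\RR^{d_Z}$. The second returns a survival function $\widehat S(t\mid\bx,\bz)$, non-increasing and right-continuous in $t\ge\ell$. In PRC, the summary consists of random effects predicted from linear mixed models, and $\widehat S$ comes from a penalized Cox model. These particular forms play no role below. The fitted curve of the new subject is
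$$
\widehat S_{n+1}(t)=\widehat S\bigl(t\mid\bX_{n+1},\Psi(\bY_{n+1};\widehat\theta)\bigr).
$$
We write $(\widehat\theta^*,\widehat S^*)$ for the fit to a sample drawn with replacement from $\Rset$, and $\Prob^*$ and $\E^*$ for probability and expectation over the resampling, with the subjects held fixed.

\subsection{Conformal calibration algorithm}

Let $r(t)$ be the number of subjects in $\Rset$ with $\Tobs_i\ge t$, and $d(t)$ the number with $\Tobs_i=t$ and $\delta_i=1$. The Kaplan--Meier estimator of $G(t)=Q(C\ge t)$ is
\begin{equation}
\label{eq:km}
\widehat G(t)=\prod_{s<t}\frac{r(s+)}{r(s)-d(s)},
\qquad \ell\le t\le\max_{i\in\Rset}\Tobs_i,
\end{equation}
where $s$ runs over the distinct observed times in the risk set. As usual, failures precede censorings at tied times. If $T$ is continuous, as in CRS, such ties have probability zero and the convention is immaterial. The estimated and oracle weights are
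$$
\widehat w_i=\frac{\delta_i}{\widehat G(\Tobs_i)},
\qquad
w_i=\frac{\delta_i}{G(\Tobs_i)}.
$$

A bootstrap score is generated by refitting the model, independently drawing $i\in\Rset$ with probability proportional to $\widehat w_i$, and returning
$$
U_i^*=\widehat S^*\bigl(T_i\mid\bX_i,\Psi(\bY_i;\widehat\theta^*)\bigr).
$$
We define $U_i^*$ for every $i\in\Rset$, but only subjects with $T_i=\Tobs_i$ can be drawn. If there is no observed failure, an event whose probability vanishes under the assumptions below, the output is arbitrary. Let $U_1,\ldots,U_B$ be $B$ bootstrap scores, generated independently given the data. Their conditional and empirical CDFs are
\begin{equation}
\label{eq:cdfs}
\bar H_n(u)=\frac{\sum_i\widehat w_i\Prob^*(U_i^*\le u)}{\sum_i\widehat w_i},
\qquad
\widehat H_B(u)=\frac1B\sum_{b=1}^B\I\{U_b\le u\}.
\end{equation}
\emph{Ideal} calibration takes $H_n=\bar H_n$, and \emph{Monte Carlo} calibration takes $H_n=\widehat H_B$. In either case, for $\beta\in(0,1)$ and with $\inf\emptyset=\infty$, put
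$$
q_\beta=\inf\{u:H_n(u)\ge\beta\},
\qquad
t_\beta=\inf\{t\ge\ell:\widehat S_{n+1}(t)\le q_\beta\}.
$$
Algorithm~1 of CRS returns the two-sided, lower or upper PI
\begin{equation}
\label{eq:intervals}
[t_{1-\alpha/2},t_{\alpha/2}],
\qquad
[t_{1-\alpha},\infty],
\qquad
[\ell,t_\alpha].
\end{equation}
Their supplement works with level sets instead. These consist of the times $t$, between $\ell$ and the horizon $\tau$ of Assumption~\ref{ass:sampling}, such that, respectively,
\begin{equation}
\label{eq:sets}
q_{\alpha/2}\le\widehat S_{n+1}(t)\le q_{1-\alpha/2},
\qquad
\widehat S_{n+1}(t)\le q_{1-\alpha},
\qquad
q_\alpha\le\widehat S_{n+1}(t).
\end{equation}
The two versions can differ when $\widehat S$ is a step function, and we treat both.

\begin{theorem}[Asymptotic landmark coverage]
\label{thm:main}
Let $\alpha\in(0,1)$, and let $\widehat C_\alpha$ be any of the sets given by \eqref{eq:intervals} or \eqref{eq:sets}. Suppose that Assumptions~\ref{ass:sampling}--\ref{ass:score} of Section~\ref{sec:validity} hold. With ideal calibration, or with Monte Carlo calibration and $B=B_n\to\infty$,
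$$
\lim_{n\to\infty}\Prob\bigl(T_{n+1}\in\widehat C_\alpha\mid R_{n+1}=1\bigr)=1-\alpha.
$$
With Monte Carlo calibration and fixed $B$, the limit exists and is within $2/(B+1)$ of $1-\alpha$.
\end{theorem}

Each of our assumptions is contained in those of CRS. The last sentence of the theorem quantifies the Monte Carlo error that their statement leaves unspecified.

\section{Asymptotic validity}
\label{sec:validity}

\subsection{Target population and censoring weights}

\begin{assumption}[Sampling and support]
\label{ass:sampling}
The subjects are iid, $\Prob(R=1)>0$, and $Q(T\le\tau)=1$ for some finite $\tau>\ell$.
\end{assumption}

Thus $N\to\infty$ in probability and, given $\Rset$, the subjects in $\Rset$ are iid with law $Q$. From now on we condition on $R_{n+1}=1$, so that the new subject has law $Q$ too. We also condition on $N\ge1$, which changes probabilities by $o(1)$. Let $\theta^\circ$ be the limit of the first-stage estimator (Assumption~\ref{ass:first}), and write
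$$
\bZ=\Psi(\bY;\theta^\circ),
\qquad
W=(T,\bX,\bZ).
$$

\begin{assumption}[Independent censoring and positivity]
\label{ass:censoring}
For some $g_0>0$ and all $t\in[\ell,\tau]$, we have $Q(C\ge t\mid W)=G(t)\ge g_0$.
\end{assumption}

In particular, $C\wedge\tau$ is independent of $W$ under $Q$, and the oracle weight satisfies
\begin{equation}
\label{eq:oracle}
0\le w\le 1/g_0,
\qquad
\E_Q(w\mid W)=1.
\end{equation}

\begin{lemma}[Weight replacement]
\label{lem:weights}
Under Assumptions~\ref{ass:sampling} and~\ref{ass:censoring}, $N^{-1}\sum_i|\widehat w_i-w_i|\toP0$.
\end{lemma}

\begin{proof}
For $\ell\le t\le\max_{i\in\Rset}\Tobs_i$, we have the self-consistency equation
\begin{equation}
\label{eq:self}
\frac{r(t)}{\widehat G(t)}+\sum_{s<t}\frac{d(s)}{\widehat G(s)}=N.
\end{equation}
Indeed, it holds at $t=\ell$, and the left side does not change when $t$ passes an observed time $s$, because $r(s+)/\widehat G(s+)=\{r(s)-d(s)\}/\widehat G(s)$ by \eqref{eq:km}. With $G$ in place of $\widehat G$, and counting subject by subject, the left side becomes
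\begin{equation}
\label{eq:selftrue}
\frac{r(t)}{G(t)}+\sum_{s<t}\frac{d(s)}{G(s)}
=\sum_i\frac{\I\{C_i\ge T_i\wedge t\}}{G(T_i\wedge t)}
=:N-e(t),
\qquad t\in[\ell,\tau].
\end{equation}
Put $\Delta=\max_{j\in\Rset}|e(T_j)|$.

Let $s_1<s_2<\cdots$ be the distinct observed failure times in the risk set, and define
$$
\lambda_k=\frac{d(s_k)}{r(s_k)}\in(0,1],
\qquad
a_k=\frac{d(s_k)}{\widehat G(s_k)}-\frac{d(s_k)}{G(s_k)},
\qquad
A_k=a_1+\cdots+a_k,
\qquad A_0=0.
$$
Subtracting \eqref{eq:selftrue} from \eqref{eq:self} at $t=s_k$ gives $a_k=\lambda_k\{e(s_k)-A_{k-1}\}$, that is,
$$
A_k=(1-\lambda_k)A_{k-1}+\lambda_k e(s_k).
$$
This is a convex combination, so $|A_k|\le\Delta$ by induction, and hence $|a_k|\le2\Delta\lambda_k$. Since $r$ is at least $j$ at the $j$th largest of the $N$ observed times,
\begin{equation}
\label{eq:l1}
\sum_i|\widehat w_i-w_i|=\sum_k|a_k|
\le2\Delta\sum_i\frac{\delta_i}{r(\Tobs_i)}
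\le2\Delta(1+\log N).
\end{equation}

Given $\Rset$ and the event times, the $N$ summands indexed by $i$ in \eqref{eq:selftrue} are independent, lie in $[0,1/g_0]$, and have mean one. By the inequality of \citet{hoeffding1963}, such a sum differs from its mean by more than $x$ with probability at most $2\exp(-2g_0^2x^2/N)$. A union bound over $t=T_j$, $j\in\Rset$, shows that $\Delta>N^{2/3}$ has conditional probability at most $2N\exp(-2g_0^2N^{1/3})$. As $N\to\infty$ in probability, the lemma follows from \eqref{eq:l1}.
\end{proof}

\subsection{Estimated summaries and the score of one subject}

In this subsection, $(\theta_n,S_n)$ stands for either $(\widehat\theta,\widehat S)$ or $(\widehat\theta^*,\widehat S^*)$, and the assumptions are imposed on both. Convergence in probability refers jointly to the data and the resampling. For the bootstrap fit, this is equivalent to the conditional formulation of CRS, since a conditional probability tends to zero in probability exactly when its mean tends to zero.

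\begin{assumption}[First-stage stability]
\label{ass:first}
We have $\|\theta_n-\theta^\circ\|\toP0$. There are a neighbourhood $\mathcal N$ of $\theta^\circ$ and a $Q$-almost surely finite $L(\bY)$ such that $\|\Psi(\bY;\theta)-\bZ\|_\infty\le L(\bY)\|\theta-\theta^\circ\|$ for all $\theta\in\mathcal N$.
\end{assumption}

\begin{assumption}[Second-stage stability]
\label{ass:second}
There is a deterministic function $S^\circ$, common to both fits, such that $\sup|S_n-S^\circ|\toP0$. The supremum is over $t\in[\ell,\tau]$ and a set of feasible covariate values that, $Q$-almost surely, contains $(\bX,\Psi(\bY;\theta))$ for all $\theta\in\mathcal N$.
\end{assumption}

\begin{assumption}[Continuity of the limiting score]
\label{ass:score}
The map $g(t,\bx,\bz)=S^\circ(t\mid\bx,\bz)$ is $Q$-almost surely continuous at $W$, and the oracle score $V=g(W)$ has a continuous CDF $H$ under $Q$.
\end{assumption}

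The next lemma requires no independence between the subject and the fit. It therefore applies to training subjects and to the new subject alike.

\begin{lemma}[Score replacement]
\label{lem:score}
For each $n$, let $(T,C,\bX,\bY)$ be a subject with law $Q$, arbitrarily dependent on $(\theta_n,S_n)$, and let $T'\in[\ell,\tau]$ satisfy $T'-T\toP0$. Put $U=S_n(T'\mid\bX,\Psi(\bY;\theta_n))$. Under Assumptions~\ref{ass:sampling} and~\ref{ass:first}--\ref{ass:score}, for every $u\in\RR$,
$$
\E\bigl|\I\{U\le u\}-\I\{V\le u\}\bigr|\to0.
$$
In particular, $\Prob(U\le u)\to H(u)$.
\end{lemma}

\begin{proof}
Let $W'=(T',\bX,\Psi(\bY;\theta_n))$. The laws of $L(\bY)$ and $W$ do not depend on $n$. Hence $W'-W\toP0$ by Assumption~\ref{ass:first}, and the law of $(W',W)$ converges weakly to that of $(W,W)$. Assumption~\ref{ass:score} and the continuous mapping theorem give $g(W')-g(W)\toP0$. On the event $\theta_n\in\mathcal N$, we also have $|U-g(W')|\le\sup|S_n-S^\circ|$. Therefore $U-V\toP0$. For any $\eta>0$, the two indicators can differ only if $|U-V|>\eta$ or $|V-u|\le\eta$, which has probability at most $o(1)+H(u+\eta)-H(u-\eta)$. Now let $\eta\downarrow0$.
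\end{proof}

\subsection{Bootstrap scores and coverage}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the calibration CDF at one point.}
Fix $u$, and let $D_i=|\I\{U_i^*\le u\}-\I\{V_i\le u\}|$. Since $w_i\le1/g_0$,
$$
\left|\frac1N\sum_i\widehat w_i\Prob^*(U_i^*\le u)-\frac1N\sum_iw_i\I\{V_i\le u\}\right|
\le\frac1N\sum_i|\widehat w_i-w_i|+\frac1{g_0N}\sum_i\E^*D_i.
$$
The first term on the right is $o_p(1)$ by Lemma~\ref{lem:weights}. The second has mean $\E(D_J)/g_0$, where $J$ is drawn uniformly from $\Rset$, given the data and the bootstrap fit. Subject $J$ has law $Q$, so this mean tends to zero by Lemma~\ref{lem:score} with $T'=T_J$. Moreover, $N^{-1}\sum_iw_i\I\{V_i\le u\}\toP H(u)$ by \eqref{eq:oracle} and the law of large numbers. In the same way, Lemma~\ref{lem:weights} and \eqref{eq:oracle} give $N^{-1}\sum_i\widehat w_i\toP1$. Thus $\bar H_n(u)\toP H(u)$ by \eqref{eq:cdfs}. Given the data, $\widehat H_B(u)$ has mean $\bar H_n(u)$ and variance at most $1/(4B)$. Hence, with ideal calibration or with $B\to\infty$,
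\begin{equation}
\label{eq:pointwise}
H_n(u)\toP H(u)\qquad\text{for every }u.
\end{equation}

\emph{Step 2: the level sets.}
Let $U=\widehat S_{n+1}(T_{n+1})$, so that $\Prob(U\le u)\to H(u)$ for every $u$ by Lemma~\ref{lem:score}. Fix $\beta\in(0,1)$ and $0<\varepsilon<\min(\beta,1-\beta)$. As $H$ is continuous, there are $a<b$ with $H(a)=\beta-\varepsilon$ and $H(b)=\beta+\varepsilon$. By \eqref{eq:pointwise}, with probability tending to one we have $H_n(a)<\beta<H_n(b)$, and then $a<q_\beta\le b$. Consequently,
$$
\Prob(U\le a)-o(1)\le\Prob(U<q_\beta)\le\Prob(U\le q_\beta)\le\Prob(U\le b)+o(1).
$$
The outer terms tend to $\beta-\varepsilon$ and $\beta+\varepsilon$. Since $\varepsilon$ is arbitrary,
\begin{equation}
\label{eq:tail}
\Prob(U<q_\beta)\to\beta,
\qquad
\Prob(U\le q_\beta)\to\beta.
\end{equation}
The sets in \eqref{eq:sets} have coverages $\Prob(U\le q_{1-\alpha/2})-\Prob(U<q_{\alpha/2})$, $\Prob(U\le q_{1-\alpha})$ and $1-\Prob(U<q_\alpha)$, and all three tend to $1-\alpha$. This proves both limits stated in the supplement of CRS.

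\emph{Step 3: the closed intervals.}
Write $T=T_{n+1}$, and put $T'=T-(T-\ell)/n\in[\ell,T)$ and $U'=\widehat S_{n+1}(T')$. Lemma~\ref{lem:score} applies to $U'$, so \eqref{eq:tail} holds for $U'$ as well. Because $\widehat S_{n+1}$ is non-increasing and right-continuous,
$$
\{U'\le q_\beta\}\subseteq\{T>t_\beta\}\subseteq\{T\ge t_\beta\}=\{U\le q_\beta\}.
$$
Hence $\Prob(T>t_\beta)$ and $\Prob(T\ge t_\beta)$ both tend to $\beta$. The intervals in \eqref{eq:intervals} have coverages $\Prob(T\ge t_{1-\alpha/2})-\Prob(T>t_{\alpha/2})$, $\Prob(T\ge t_{1-\alpha})$ and $1-\Prob(T>t_\alpha)$, which again tend to $1-\alpha$.

\emph{Step 4: fixed $B$.}
By conditional independence of the bootstrap scores, Step~1 and bounded convergence,
$$
\Prob(U\le u_0,U_1\le u_1,\ldots,U_B\le u_B)
=\E\Bigl[\I\{U\le u_0\}\prod_{b=1}^B\bar H_n(u_b)\Bigr]
\to\prod_{b=0}^BH(u_b).
$$
The limit is the law of $B+1$ iid continuous variables, which have no ties and uniformly distributed ranks. Since $q_\beta$ is the $\lceil B\beta\rceil$th smallest of $U_1,\ldots,U_B$, both probabilities in \eqref{eq:tail} now tend to $\lceil B\beta\rceil/(B+1)$, and the same is true for $U'$. This number is within $1/(B+1)$ of $\beta$. Substituting it for the limit $\beta$ in Steps~2 and~3 completes the proof.
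\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We derived the coverage theorem of CRS from the law of large numbers for the oracle scores, after replacing the estimated weights and the fitted scores by their oracle versions. The proof never estimates the joint CDF of $(T,\bX,\bZ)$, so the original assumption that this CDF is continuous can be dropped. That assumption excludes discrete baseline covariates, such as sex and allele count in the dementia application of CRS. Integrability of the Lipschitz envelope $L(\bY)$ is not needed either.

The proof also does not require the cutoffs to converge, and in general they need not. Suppose that there is no censoring, that both fits equal their limits, and that $H=\beta$ on an interval $[a,b]$ with $a<b$. Then $\bar H_n$ is the empirical CDF of the $V_i$, and by the central limit theorem the ideal cutoff satisfies each of $q_\beta\le a$ and $q_\beta>b$ with probability tending to $1/2$. An argument through quantile consistency needs a uniqueness condition to exclude this case, whereas Step~2 covers it.

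For fixed $B$, Step~4 shows that the limiting two-sided coverage is
$$
\frac{\lceil B(1-\alpha/2)\rceil-\lceil B\alpha/2\rceil}{B+1}.
$$
With $B=500$ and $\alpha=0.1$, the values used in the application of CRS, this equals $450/501\approx0.898$.

The main restrictions of the original theorem remain. Censoring must be independent of the event time and the landmark covariates, follow-up must be able to reach the end of the support of $T$, and convergence of the working model is assumed. The Kaplan--Meier estimator enters only through Lemma~\ref{lem:weights}. An extension to covariate-dependent censoring therefore needs only oracle weights that satisfy \eqref{eq:oracle} and estimated weights that satisfy the conclusion of that lemma.

\end{document}
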